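# Diversification of Pricing Errors in Nonlinear Portfolio Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

When portfolio loss is a sum over $K$ positions, independent pricing errors average out, and nested simulation needs very few inner trials per position. Netting, limited liability and tranching break this argument. We ask whether its conclusion survives when bounded position losses are combined along a balanced binary tree, by arbitrary nonexpansive rules that pass at most $w$ numbers from each unit to its parent. We show that it does. A random allocation, drawn in advance and averaging $N$ unbiased trials of bounded variance per position, prices the portfolio in every scenario with root mean square error $O(N^{-1/2}K^{-\kappa})$. Here $\kappa>0$ depends only on $w$ and the balance of the tree. For rules that are nonexpansive in $\ell_1$, the best exponent for large $w$ lies between the orders $1/(w\log^2 w)$ and $w^{-1/6}$. With $w$ of order $(\log K)^6$, there are portfolios on which no allocation of the same budget, static or dynamic, improves on $N^{-1/2}$ by more than a constant factor. These are results on rates, and the constants are far from practical.

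JEL Codes: G32, C15

Key words: nested simulation, diversification, netting, tranching, minimax rate, expected shortfall

---

The loss on a derivative book is often not a sum of losses on trades. Exposure to a counterparty is the positive part of a netted amount. A subsidiary passes losses to its parent only up to a limit. A securitization cuts pooled losses into tranches, which may be pooled and cut again. When the underlying positions are priced by simulation, their pricing errors pass through every one of these operations.

For additive portfolios, Gordy and Juneja (2008) showed that such errors are surprisingly harmless. They have mean zero and can be made independent across positions, so they diversify. As the number $K$ of positions grows, one inner trial per position prices the whole book with vanishing error. This argument fails at the first nonlinearity. The positive part of a noisy price is biased, and biases do not cancel. If every merger of two sub-books is nonlinear, no stage remains at which the law of large numbers applies.

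In this paper, we show that pricing errors can be made to diversify nonetheless. We consider bounded position losses, each entering once, combined along a balanced binary tree. Each unit sends its parent a report of at most $w$ numbers. The rule that produces the report is arbitrary, provided it does not amplify changes in its inputs. We prove that an average of $N$ trials per position yields error $O(N^{-1/2}K^{-\kappa})$, with $\kappa>0$ independent of $K$ and of the rules. No smoothness, convexity or monotonicity is required. Trials must be allocated unequally, but the allocation can be drawn beforehand, so positions are still repriced independently.

We also locate the limits of this effect. For rules that are nonexpansive in $\ell_1$, the best exponent decays as an inverse power of $w$. On perfectly balanced trees, an average of one trial per position gives vanishing error whenever $w=o(\log K/(\log\log K)^2)$. It can fail to do so, under any allocation, once $w$ is of order $(\log K)^6$. Thus it is not enough that every position be small.

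Most work since Gordy and Juneja keeps the portfolio additive and improves the allocation across scenarios (Broadie et al., 2011; Giles and Haji-Ali, 2019a) or samples the positions (Giles and Haji-Ali, 2019b). A single nonlinear layer is studied by Cai and Low (2011) under equal allocation, and by Nguyen (2027) under preassigned and adaptive allocation. Repeated layers, each an average followed by a nonlinear function, are treated by Syed and Wang (2023) and Şen et al. (2026). For a fixed number of such layers, multilevel methods give much better rates than ours. As Syed and Wang point out, however, their cost grows exponentially with depth, and our trees have at least $\log_2K$ layers. Chen and Goldberg (2018) avoid exponential growth in depth for optimal stopping, at a cost exponential in the inverse accuracy. Nearer in spirit are the results of Newman (2002) and Fischer et al. (2016) on testing narrow computations over finite alphabets. We know of no earlier result that gives vanishing error, at a bounded number of trials per position, for the class considered here.

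Several of our tools are borrowed. Decorrelation by revealing random coordinates is due to Montanari (2008) and Raghavendra and Tan (2012). Our geometric lemma for $\ell_1$ is a distributional analogue of the bound on equilateral sets of Alon and Pudlák (2003). The lower bound uses standard constructions from secret sharing and coding, credited in Section 3.

Section 1 describes the model. Section 2 develops the allocation and its error bound, and draws the consequences for risk measures. Section 3 gives the lower bound. Proofs are in the appendices.

## 1 Model framework

Fix an outer step scenario $\xi$, and let $\mu_k=\mu_k(\xi)$ be the true loss on position $k$.

**Assumption 1** *Each $\mu_k$ lies in $[0,1]$. Given $\xi$, all inner trials are independent, and a trial of position $k$ has mean $\mu_k$ and variance at most a known constant $\sigma^2$.*

The positions are the leaves of a rooted tree in which every other node has two children. We call the nodes *units*. The *size* $n_v$ of unit $v$ is the number of positions under it. Each unit has a *report* $x_v$ in a normed space $\mathbb X_v$ of dimension at most $w$. We call $w$ the *width*. A leaf reports the scalar $\mu_k$. A unit with children $a$ and $b$ reports $G_v(x_a,x_b)$, where $G_v$ is a known map defined on all of $\mathbb X_a\times\mathbb X_b$. The root reports a scalar, and portfolio loss per position is

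$$Y=x_{\rm root}/K .$$

**Assumption 2**

1. *Every rule is nonexpansive:*
$$\|G_v(x,y)-G_v(x',y')\|\le\|x-x'\|+\|y-y'\|.$$
2. *For an integer $B\ge1$, every unit lying $B$ generations below a unit $v$ has size at most $n_v/2$.*

The first condition implies that no position moves $Y$ by more than $1/K$. It allows sums, differences, positive parts, caps, floors and the larger of two amounts. With the $\ell_1$ norm, it allows every monotone rule that preserves total loss (Crandall and Tartar, 1980), including waterfalls with several tranches. With the maximum norm, it allows margin rules that add losses under $w$ stress scenarios and take the worst.

The second condition measures balance. We can take $B=1$ for a perfect binary tree, and $B=2$ if no child holds more than two thirds of its parent's positions. In any tree, we can take $B$ equal to the depth.

A *scheme* decides which trials to run and returns an estimate $\hat Y$. It is *static* if the numbers of trials, which may be random, are chosen before any result is seen. Otherwise it is *dynamic*. A budget of $N$ trials per position means at most $NK$ trials in all. Throughout, $c$ and $C$ denote positive absolute constants.

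## 2 Simulation framework

The usual scheme gives every position $N$ trials and feeds the sample means through the tree. Its root mean square error is at most $\sigma/\sqrt N$, and need not improve with $K$.

Better processing of the same data is not enough. Take $Y=K^{-1}\sum_k(\mu_k-1/2)^+$, with trials valued in $\{0,1\}$. One trial per position cannot distinguish $\mu_k\equiv1/2$ from $\mu_k$ drawn as independent fair bits, although $Y$ is zero in the first case and about $1/4$ in the second. Even with standard Gaussian errors, the minimax rate for $K^{-1}\sum_k|\mu_k-1/2|$ from one trial per position is only $\log\log K/\log K$ (Cai and Low, 2011).

### 2.1 A power law for nonlinear portfolios

Our exponent depends on the report spaces through one geometric constant. For a normed space $\mathbb X$, define

$$\gamma(\mathbb X)=\inf \mathrm E\,\bigl|\,\|X-X'\|-1\,\bigr|,$$

where $X$ and $X'$ are independent with a common, finitely supported law, and the infimum is over that law. A positive value means that the distance between two independent draws cannot concentrate at a positive number.

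**Lemma 1** *Every normed space of dimension at most $w$ has $\gamma(\mathbb X)\ge17^{-w}/8$. For the $\ell_1$ norm,*
$$\gamma(\mathbb X)\ge\frac1{400\,w\log_2(64w)} .$$

From now on, $\gamma\in(0,1]$ is a lower bound on all the $\gamma(\mathbb X_v)$. Our main result is the following.

**Theorem 1** *Under Assumptions 1 and 2, for every real $N>0$ there is a static scheme that uses at most $NK$ trials and satisfies, in every scenario,*
$$\bigl(\mathrm E[(\hat Y-Y)^2\mid\xi]\bigr)^{1/2}\le\sqrt{\frac{2(1+\sigma^2)}{N}}\;K^{-\kappa},\qquad \kappa\ge\frac{c\,\gamma}{\log(2Bw/\gamma)} .$$
*In particular, for $\ell_1$ reports,*
$$\kappa\ge\frac{c}{w\log(2w)\log(2Bw)} .$$
*The allocation does not depend on the rules $G_v$. For fixed $w$, $B$ and $\gamma$, the work beyond running and averaging the trials is $O(K^{1.01})$ arithmetic operations and evaluations of rules and norms.*

The count of operations takes fixed nets of the unit balls of the report spaces as given. For $\ell_1$, these can be grids.

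Observe that $N$ may be less than one. Taking $N=K^{-\kappa}$ gives vanishing error while almost all positions receive no trial. Also, for fixed $w$ and $N$, the error vanishes on any sequence of trees of depth $K^{o(1)}$, whether balanced or not.

The proof has two steps. We first obtain a constant gain from a small sample of sub-books (§2.2), and then compound that gain across scales (§2.3).

### 2.2 Auditing a sample of sub-books

Let $v$ have size $n$, and let $1\le t\le n$. The *$t$-cut* of $v$ consists of the maximal units at or below $v$ whose size is at most $n/t$. These units partition the positions under $v$.

**Lemma 2** *The $t$-cut has at most $4Bt$ units.*

Fix the constants

$$\epsilon=2^{-20},\quad m=\lceil15/\gamma\rceil,\quad \tau=\epsilon\gamma/16,\quad H=w\log(3/\tau),$$
$$k=\lceil H/\tau^4\rceil,\quad \beta=4Bmk/\epsilon,\quad b=\beta^m. \tag{1}$$

Suppose $n\ge b$. We call the units of the $b$-cut *pieces*, and number them $1,\dots,p$. Composing the rules above the cut gives a map $G$ from the reports of the pieces to the report of $v$, with

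$$\|G(z)-G(z')\|\le\sum_i\|z_i-z_i'\|. \tag{2}$$

**Proposition 1** *There is a random set $A$ of pieces, whose law depends only on the tree and on $(w,B,\gamma)$, with the following properties.*

1. *Always $\sum_{i\in A}n_i\le\epsilon n$.*
2. *Let $\lambda>0$, and let $\mathcal Z_i\subset\mathbb X_i$ be finite sets of diameter at most $\lambda n_i$. There is an estimator $\hat G$, using only the draws that generate $A$ and the values $(z_i)_{i\in A}$, such that*
$$\mathrm E\|\hat G-G(z)\|^2\le4\epsilon(\lambda n)^2\qquad\text{for every }z\in\textstyle\prod_i\mathcal Z_i .$$

We refer to the pieces in $A$ as *audited*. To see why an audit helps, put any prior on $z$, and draw two independent candidates from the posterior. Follow the distance between their reports up the tree.

Consider one unit and many sub-units below it. Random audits remove most of the pairwise dependence among these sub-units. The sum of their distances is therefore nearly constant. The distance at the unit itself is at most this sum, and by Lemma 1 it cannot concentrate at a positive value. It must therefore be smaller on average, by a fraction of about $\gamma$. After $m$ such stages, little distance remains.

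This contraction takes the place of cancellation in a sum. The proof is in Appendix A.3.

### 2.3 Allocation across scales

To estimate the report of a unit of size $n\ge b$ with root mean square error $e$, set $e_i=2en_i/n$ and proceed as follows.

1. Recursively obtain a pilot estimate of each piece $i$, with accuracy $e_i$.
2. Draw $A$. For each $i\in A$, recursively obtain a fresh estimate with accuracy $e_i/32$.
3. Round each fresh estimate to a finite net around its pilot, and apply Proposition 1.

Units of size less than $b$ use the usual scheme.

The pilot tolerances add up to $2e$, so the pilots cost only a quarter of what the triangle inequality would require. The audits bring the error back below $e$, and cost little because they cover a small part of the book. A constant factor is saved each time the size grows by a constant factor, which gives a power of $K$. Appendix A.4 proves Theorem 1 with

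$$\kappa=\frac1{2\log_2(4Bb)} . \tag{3}$$

### 2.4 Estimating risk measures

Run the scheme in each outer step scenario, and let $\Delta$ denote the error bound of Theorem 1. As in Gordy and Juneja (2008), $\alpha$ is the tail probability.

**Corollary 1** *Under Assumptions 1 and 2,*
$$|\mathrm{ES}_\alpha[\hat Y]-\mathrm{ES}_\alpha[Y]|\le\Delta/\sqrt\alpha .$$
*If $Y$ has a density bounded by $\bar f$, then*
$$\sup_u|P(\hat Y>u)-P(Y>u)|\le4\bar f\Delta .$$
*If, in addition, the density is at least $f_0>0$ on an interval centered at $\mathrm{VaR}_\alpha[Y]$ of radius greater than $4\bar f\Delta/f_0$, then*
$$|\mathrm{VaR}_\alpha[\hat Y]-\mathrm{VaR}_\alpha[Y]|\le4\bar f\Delta/f_0 .$$

With $w$, $B$ and the density bounds held fixed, all three errors vanish as a power of $K$ at an average of one trial per position.

## 3 Limits to diversification

The exponent in Theorem 1 deteriorates as reports become wider. We now show that this is unavoidable.

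**Theorem 2** *Let $J\ge4$ be a power of two, and let $r\ge1$ be an integer. There is a portfolio on a perfect binary tree, satisfying Assumption 2 with $\ell_1$ reports, for which*
$$w=4J^6,\qquad K=\bigl(8J^{3+J/4}\bigr)^r,$$
*and the following holds. Given $N\ge1$, its rules can be scaled so that every static or dynamic scheme using at most $NK$ trials, with standard Gaussian pricing errors, has*
$$\sup_{\mu\in[0,1]^K}\mathrm E|\hat Y-Y|\;\ge\;\frac{2^{-19r}}{20\sqrt N}\;\ge\;\frac{K^{-76/(J\log_2J)}}{20\sqrt N}.$$

Scaling here means replacing each $G_v(\cdot)$ by $aG_v(\cdot/a)$ for one $a>0$, which preserves Assumption 2.

To compare the two theorems, take $N=\sigma=1$. Let $\kappa^*(w)$ be the supremum of those $\kappa$ for which error $O(K^{-\kappa})$ is attainable uniformly over perfect binary trees with $\ell_1$ reports of width $w$. For large $w$, choosing the largest admissible $J$ gives

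$$\frac{c}{w\log^2w}\le\kappa^*(w)\le\frac{C}{w^{1/6}} .$$

So a power law holds at every fixed width, but the square-root law of additive portfolios fails at sufficiently large fixed width.

Now let the width grow with $K$. By Theorem 1, the error still vanishes if $w=o(\log K/(\log\log K)^2)$. On the other hand, taking $r=1$ in Theorem 2 gives arbitrarily large portfolios with $w\le256(\log_2K)^6$ and error at least $c/\sqrt N$. For these, the usual scheme is optimal up to a constant, and portfolio size brings no benefit.

The construction, given in Appendix B, hides the loss by secret sharing. Two properties are needed: a small sample of positions must reveal nothing, and changing the loss must require changing many positions. Repeating an ordinary threshold scheme (Shamir, 1979) loses a constant factor in one of these properties at each layer. We avoid this by letting each unit carry up to $J$ secrets with graded thresholds, much as in the priority encoding of Albanese et al. (1996). Each layer then costs only two secrets, so order $J$ layers cost only a constant factor. The other ingredients are ramp sharing (Blakley and Meadows, 1985), sharing by random binary codes (Chen et al., 2007), and the set system of Kautz and Singleton (1964).

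Theorem 2 concerns pricing within a scenario. It does not bound risk estimators that move their budget between scenarios.

## 4 Conclusion

Diversification of pricing errors does not require additivity. In a balanced hierarchy of nonexpansive rules, it is enough that each unit affect the rest of the portfolio through a few numbers, provided trials are allocated unequally across scales. Some restriction on the reports is necessary, since polylogarithmic width can remove the benefit of size altogether.

Our results establish rates. The exponent in (3) is very small, and the constant in the operation count is enormous, so we do not propose the scheme for production use. We have not determined $\kappa^*(w)$ for any single $w$, nor its exact order. Theorem 1 also gives no diversification for chain-like trees whose balance parameter is a power of $K$, and it does not cover networks in which a unit reports to several parents.

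## A Proofs

We use the volume bound that a subset of a ball of radius $\rho$, in dimension at most $w$, contains a $\delta$-net of itself with at most $(1+2\rho/\delta)^w$ points.

### A.1 Proof of Lemma 1

Write $d=\|X-X'\|$ and $\eta=\mathrm E|d-1|$.

*General norms.* If $P(d\le2)<1/2$, then $\eta\ge1/2$. Otherwise some ball of radius 2 has probability at least $1/2$. Partition it into at most $17^w$ cells of diameter at most $1/2$. By Cauchy–Schwarz, $X$ and $X'$ lie in the same cell with probability at least $17^{-w}/4$. On that event $|d-1|\ge1/2$.

*The $\ell_1$ norm.* We may assume $\eta\le1/16$. Some point $x_0$ has $\mathrm E|\|X-x_0\|-1|\le\eta$, so the ball of radius 2 about $x_0$ has probability at least $15/16$. Condition both draws on this ball. Under the new law, $d\le4$ and $\mathrm E|d-1|\le2\eta$. Hence

$$\mathrm E(d-1)^2\le6\eta,\qquad \mathrm Ed\ge7/8 .$$

Let $F_j$ be the cdf of coordinate $j$, and put

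$$Q(x,x')=\sum_j\int\bigl(1[x_j\le s]-F_j(s)\bigr)\bigl(1[x'_j\le s]-F_j(s)\bigr)\,ds .$$

Then $d=Q(X,X)+Q(X',X')-2Q(X,X')$. The last term is orthogonal to every function of $X$ alone or of $X'$ alone. Therefore $\mathrm EQ(X,X')^2\le3\eta/2$. Moreover,

$$\mathrm EQ(X,X')^2=\sum_{j,l}\iint\mathrm{Cov}\bigl(1[X_j\le s],1[X_l\le t]\bigr)^2ds\,dt\ge\sum_j\iint c_j(s,t)^2\,ds\,dt,$$

where $c_j(s,t)=F_j(s\wedge t)(1-F_j(s\vee t))$.

Let $L=\lceil\log_2(32w)\rceil$. For each $j$ and $1\le i\le L$, consider the two sets on which $F_j$, respectively $1-F_j$, lies in $(2^{-i-1},2^{-i}]$. Assign points with $F_j=1/2$ to only one of them. On each such set $I$, we have $F_j(1-F_j)\le2^{-i}$, while $c_j\ge2^{-i-2}$ on $I\times I$. So

$$\Bigl(\int_IF_j(1-F_j)\Bigr)^2\le16\iint_{I\times I}c_j^2 .$$

Each coordinate ranges over an interval of length at most 4. Points outside these sets thus contribute at most $4w2^{-L-1}\le1/16$ to $\sum_j\int F_j(1-F_j)$. That sum equals $\mathrm Ed/2\ge7/16$. Cauchy–Schwarz over the at most $2Lw$ sets gives

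$$(3/8)^2\le2Lw\cdot16\cdot3\eta/2 .$$

Hence $\eta\ge1/(400Lw)$, and $L\le\log_2(64w)$. ∎

### A.2 Proof of Lemma 2

The case $t=1$ is trivial. Otherwise, consider the units at or below $v$ with size in $(n2^{-j-1},n2^{-j}]$. Each has at most one child in the same class, so the class is a union of chains. By Assumption 2, a chain has at most $B$ units. The top units of different chains have disjoint sets of positions, so there are fewer than $2^{j+1}$ chains.

Every unit of size greater than $n/t$ belongs to a class with $2^j<t$. Summing over these classes, there are at most $B(4t-2)$ such units. They are the internal nodes of a binary tree whose leaves form the cut, and such a tree has one more leaf than internal nodes. ∎

### A.3 Proof of Proposition 1

Multiplying all norms by $1/\lambda$, we may take $\lambda=1$. For $0\le j\le m$, let $\mathcal C_j$ be the $\beta^j$-cut of $v$. Thus $\mathcal C_0=\{v\}$, and $\mathcal C_m$ is the set of pieces. For $u\in\mathcal C_j$ with $j<m$, call the units of $\mathcal C_{j+1}$ at or below $u$ its *successors*.

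*The audit.* Independently for each $j<m$ and $u\in\mathcal C_j$, draw a number uniformly from $\{0,\dots,k-1\}$. Draw that many successors of $u$ independently, with probabilities proportional to size. Let $A$ consist of all pieces at or below a drawn successor. By Lemma 2,

$$\sum_{i\in A}n_i\le\sum_{j<m}4B\beta^j\cdot k\cdot\frac n{\beta^{j+1}}=\epsilon n .$$

*Two posterior draws.* Put an arbitrary prior on $z\in\prod_i\mathcal Z_i$. Let $\mathcal G$ be generated by the audit draws and the revealed values. Let $z'$ be a conditionally independent copy of $z$ given $\mathcal G$. These determine reports $x_u$ and $x'_u$ at all units in the cuts. Put

$$d_u=\|x_u-x'_u\|,\qquad D_j=\sum_{u\in\mathcal C_j}\mathrm Ed_u .$$

The range of $x_u$ has diameter at most $n_u$. In particular, $D_m\le n$.

*Decorrelation.* Fix $j<m$ and $u\in\mathcal C_j$. Let $i$ and $l$ range over its successors, and put $\pi_i=n_i/n_u$. Round $x_i$ to a point $\bar x_i$ in a $\tau n_i$-net of its range. The net has at most $e^H$ points.

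Let $\mathcal G_s$ be generated by all audits other than that of the pair $(j,u)$, together with the first $s$ draws for this pair and the values they reveal. Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information, and set

$$h_s=\sum_i\pi_i\,\mathsf H(\bar x_i\mid\mathcal G_s)\in[0,H].$$

The next draw equals $l$ with probability $\pi_l$, independently of everything else, and then reveals at least $\bar x_l$. Hence

$$h_s-h_{s+1}\ge\sum_{i,l}\pi_i\pi_l\,\mathsf I(\bar x_i;\bar x_l\mid\mathcal G_s).$$

Averaging over the uniformly chosen number of draws gives

$$\sum_{i,l}\pi_i\pi_l\,\mathsf I(\bar x_i;\bar x_l\mid\mathcal G)\le H/k\le\tau^4. \tag{4}$$

Put $\delta_i=\|\bar x_i-\bar x'_i\|\in[0,n_i]$ and $S=\sum_i\delta_i$. At a given outcome of $\mathcal G$, let $I_{il}$ be the mutual information of $\bar x_i$ and $\bar x_l$. The pairs $(\bar x_i,\bar x_i')$ and $(\bar x_l,\bar x_l')$ then have mutual information $2I_{il}$. Pinsker's inequality yields

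$$|\mathrm{Cov}(\delta_i,\delta_l\mid\mathcal G)|\le n_in_l\sqrt{I_{il}},$$

including when $i=l$. By (4) and Jensen's inequality, $\mathrm E\,\mathrm V[S\mid\mathcal G]\le\tau^2n_u^2$. With $\bar S=\mathrm E[S\mid\mathcal G]$, we obtain $\mathrm E|S-\bar S|\le\tau n_u$.

*Contraction.* We have $d_u\le\sum_id_i$ and $|S-\sum_id_i|\le2\tau n_u$. Therefore

$$\mathrm E(d_u-\bar S)^+\le3\tau n_u,\qquad \mathrm E\bar S\le\sum_i\mathrm Ed_i+2\tau n_u .$$

Given $\mathcal G$, the reports $x_u$ and $x_u'$ are independent with a common law, and $\bar S$ is a constant. By rescaling in the definition of $\gamma$,

$$\mathrm E\bigl[|d_u-\bar S|\bigm|\mathcal G\bigr]\ge\gamma\bar S .$$

Now use the identity $d_u=\bar S+2(d_u-\bar S)^+-|d_u-\bar S|$ to get

$$\mathrm Ed_u\le(1-\gamma)\sum_i\mathrm Ed_i+8\tau n_u .$$

Summing over $u$ gives $D_j\le(1-\gamma)D_{j+1}+8\tau n$. By (1),

$$D_0\le(e^{-\gamma m}+8\tau/\gamma)\,n\le\epsilon n .$$

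*Removing the prior.* Since $d_v\le n$, we have $\mathrm Ed_v^2\le\epsilon n^2$. By Jensen's inequality, the posterior mean of $G(z)$ has Bayes risk at most $\epsilon n^2$ under squared norm loss. This holds for every prior.

There are finitely many values of $z$ and finitely many observations. Estimators with values in the convex hull of the range of $G$ form a compact convex set, on which each risk is convex and continuous. The minimax theorem gives one estimator with risk at most $\epsilon n^2$ at every $z$.

Finally, round its values to a $\sqrt\epsilon\,n$-net of a ball of radius $n$ containing that hull. The root mean square error is then at most $2\sqrt\epsilon\,n$. A suitable estimator can therefore be found by searching the finitely many estimators with values in this net. ∎

### A.4 Proof of Theorem 1

Define $\kappa$ by (3). Then $(4Bb)^{2\kappa}=2$ and $\kappa\le1/4$. By (1), $\log b\le C\gamma^{-1}\log(2Bw/\gamma)$. This and Lemma 1 give the stated bounds on $\kappa$.

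We show by induction on $n$ that, for every $e>0$, the report of a unit of size $n$ can be estimated with root mean square error at most $e$ by a static scheme using at most

$$\Gamma(n,e)=2(1+\sigma^2)\,n^{3-2\kappa}/e^2$$

trials. The theorem follows at the root by solving $\Gamma(K,e)=NK$ and dividing $e$ by $K$.

*Small units.* Suppose $n<b$. If $e\ge n$, return the report computed from zero losses, without any trials. Otherwise give each position $\lfloor(1+\sigma^2)n^2/e^2\rfloor$ trials. This number is at least one and at least $\sigma^2n^2/e^2$. Each sample mean has root mean square error at most $e/n$, so the computed report has error at most $e$. The cost is at most $\Gamma(n,e)$, because $n^{2\kappa}\le2$.

*Large units: cost.* Suppose $n\ge b$, and use the scheme of §2.3. By Lemma 2 and concavity, any set of pieces of total size $s$ has

$$\sum n_i^{1-2\kappa}\le p^{2\kappa}s^{1-2\kappa}\le2s^{1-2\kappa}.$$

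The pilots therefore cost at most

$$\sum_i\Gamma(n_i,e_i)=2(1+\sigma^2)\frac{n^2}{4e^2}\sum_in_i^{1-2\kappa}\le\tfrac12\Gamma(n,e).$$

Likewise, the audits cost at most $2^{10}\epsilon^{1-2\kappa}\cdot\frac12\Gamma(n,e)\le\frac12\Gamma(n,e)$. No part of the allocation depends on trial results or on the rules.

*Large units: error.* Let $x_i$ be the true report of piece $i$, and $\hat x_i$ its pilot. For the analysis, generate a fresh estimate $x_i^*$ of accuracy $e_i/32$ for every piece, although only those in $A$ are used.

Let $\mathcal Z_i$ be an $(e_i/32)$-net of the ball of radius $8e_i$ about $\hat x_i$. Let $z_i\in\mathcal Z_i$ be nearest to $x_i^*$. Then

$$R_i:=\|z_i-x_i\|\le\frac{e_i}{32}+\bigl(\|\hat x_i-x_i\|-8e_i\bigr)^++2\|x_i^*-x_i\| .$$

Since $(y-t)^+\le y^2/(4t)$ for $t>0$, we have $\mathrm ER_i\le e_i/8$. Also $(\mathrm ER_i^2)^{1/2}\le1.1\,e_i$.

Given the scenario, the $R_i$ are independent. Using $\sum_ie_i=2e$ and $e_i\le2e/b$,

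$$\mathrm E\Bigl(\sum_iR_i\Bigr)^2\le\frac{e^2}{16}+\frac{5e^2}{b}\le\frac{e^2}4 .$$

By (2), $G(z)$ is within $e/2$ of the true report in root mean square.

The set $A$ is independent of the pilots and of $z$. Conditional on these, Proposition 1 applies with $\lambda=32e/n$. It estimates $G(z)$ with root mean square error at most $64\sqrt\epsilon\,e=e/16$. The total error is less than $e$.

*Other work.* The number of pieces and the sizes of the nets are bounded in terms of $(w,B,\gamma)$. So is the work within one call, including the finite search in Appendix A.3. The number of calls for a unit of size $n$ is at most $n^{1.01}$. Indeed, $b\ge2^{300}$, so for $n\ge b$ induction bounds that number by

$$1+(1+\epsilon)\,n\,(n/b)^{0.01}\le n^{1.01}. \qquad ∎$$

### A.5 Proof of Corollary 1

Expected Shortfall is the supremum of $\mathrm E[qY]$ over random variables $q$ with $0\le q\le1/\alpha$ and $\mathrm Eq=1$. Each has $\mathrm Eq^2\le1/\alpha$, so the first claim follows from Cauchy–Schwarz.

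By Chebyshev's inequality conditional on $\xi$,

$$|P(\hat Y>u)-P(Y>u)|\le\mathrm E\min\{1,\Delta^2/(Y-u)^2\}\le4\bar f\Delta .$$

For the last claim, apply this at $u=\mathrm{VaR}_\alpha[Y]\pm t$, and let $t$ decrease to $4\bar f\Delta/f_0$. ∎

## B Construction for the lower bound

Let $\mathbb F$ be the field with $q=2J^2$ elements. A *symbol* is an element of $\mathbb F^J$, and a *word* is a sequence of symbols. Regard a symbol $s$ as a polynomial of degree less than $J$. Let $\phi(s)\in\mathbb R^{\mathbb F\times\mathbb F}$ be $1/q$ times the indicator of its graph. Then

$$\|\phi(s)\|_1=1,\qquad\|\phi(s)-\phi(s')\|_1\ge2(1-1/J)\quad\text{for }s\ne s'. \tag{5}$$

For a word $u$, let $\phi(u)$ be the concatenation of the $\phi(u_j)$. Call two laws on bit strings *$h$-indistinguishable* if their marginals agree on every set of at most $h$ coordinates.

### B.1 A nonexpansive decoder

**Lemma 3** *Let each point of a finite set $\mathcal S$ in a normed space be labeled by a word of length $D$. Suppose that two points whose words differ at index $j$ are at distance at least $2\rho(D-j+1)$. Then there is a 1-Lipschitz map from the whole space to $\ell_1^{Dq^2}$ that sends each point labeled $u$ to $\rho\,\phi(u)$.*

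*Proof.* Put $r_j=\rho(D-j+1)$ and $g_j(t)=\min\{\rho,(r_j-t)^+\}$. These functions are nonincreasing, and $\sum_{j\ge i}g_j(t)=(r_i-t)^+$ for $t\ge0$.

For each $x$, choose a nearest point of $\mathcal S$. Let $t_x$ be its distance from $x$, and $u(x)$ its label. Map $x$ to the vector whose $j$th block is $g_j(t_x)\phi(u_j(x))$. This has the required values on $\mathcal S$.

Given $x$ and $y$, call $j$ a conflict if $u_j(x)\ne u_j(y)$ and $t_x,t_y<r_j$. If there is no conflict, the images are at distance

$$\sum_j|g_j(t_x)-g_j(t_y)|\le|t_x-t_y|\le\|x-y\| .$$

Otherwise let $i$ be the first conflict. For $j<i$, both coefficients equal $\rho$ and the symbols agree. The remaining blocks contribute at most $2r_i-t_x-t_y$. The two nearest points are at least $2r_i$ apart, so this is at most $\|x-y\|$. ∎

### B.2 One block

Put $M=8J^2$, $T=J/4$ and $K_0=MJ^{T+1}=8J^{3+J/4}$. We construct two $(K_0/128)$-indistinguishable laws $P_0$ and $P_1$ on $\{0,1\}^{K_0}$. For each $a>0$, we also construct a perfect binary tree of nonexpansive rules. When its inputs are $a$ times the bits, its scalar report will be $0$ under $P_0$ and $aK_0/256$ under $P_1$.

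*Encoding a symbol in bits.* Identify a symbol with a binary vector $s$ of length $J\log_2q\le M/4$. Encode it as $U\zeta+Vs\in\mathbb F_2^M$, where $\zeta$ is uniform on $\mathbb F_2^{M/4}$. We choose the matrices so that:

- any $M/32$ rows of $U$ are linearly independent;
- $U\zeta+Vs$ has more than $M/32$ nonzero entries whenever $s\ne0$.

Such matrices exist. At most $2^{0.21M}$ vectors have weight at most $M/32$. For uniformly random $U$ and $V$, the two failure probabilities are therefore at most $2^{0.21M-M/4}$ and $2^{M/2+0.21M-M}$. Their sum is less than one, since $M\ge128$.

Thus any $M/32$ encoded bits are uniform, whatever the symbol. Encodings of different symbols differ in more than $M/32$ bits.

*Encoding words.* For $0\le\ell\le T$, a unit of level $\ell$ has $MJ^{\ell+1}$ positions and carries a word of length $D_\ell=J-2\ell$. At level 0, its $J$ symbols are independently encoded in bits.

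A unit of level $\ell\ge1$ consists of $J$ units of level $\ell-1$, which together carry $JD_{\ell-1}\le J^2$ symbols. Assign distinct field elements to these symbols, and reserve $J$ further elements.

Given the parent word $u$, choose independent polynomials $f_1,\dots,f_{D_\ell}$. The polynomial $f_j$ is uniform among those of degree less than $J(j+1)$ whose values at the reserved elements are the components of $u_j$. The symbol assigned to field element $y$ is

$$(f_1(y),\dots,f_{D_\ell}(y),0,\dots,0).$$

The resulting words of level $\ell-1$ are then encoded independently.

*Secrecy.* Let $W$ be a set of positions under a unit of level $\ell$, and put $y_\ell=32|W|/(MJ^\ell)$. We claim that the law of the bits in $W$ depends on the unit's word only through a fixed set of at most $y_\ell$ symbols. For $\ell\ge1$, these can be taken to be the symbols with index $j<y_\ell$.

At level 0, a symbol matters only if $W$ contains more than $M/32$ of its bits. At level $\ell\ge1$, induction shows that at most $Jy_\ell$ symbols of level $\ell-1$ matter. By polynomial interpolation, any $Jj$ values of $f_j$ outside the reserved elements are independent and uniform, whatever $u_j$ may be. The polynomials are independent, so $u_j$ has no effect when $j\ge y_\ell$. This proves the claim.

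The top word has length $J/2$. Choose words $u^0$ and $u^1$ that agree in their first $J/4$ symbols and differ in all the others. Let $P_0$ and $P_1$ be the laws of their encodings. If $|W|\le K_0/128$, then $y_T\le J/4$. The two laws are therefore $(K_0/128)$-indistinguishable.

*The rules.* We arrange that a unit of level $\ell$ carrying word $u$ reports $\rho_\ell\,\phi(u)$, where

$$\rho_\ell=\frac{aM}{64}(J-1)^\ell .$$

For level 0, concatenate the $M$ inputs of each symbol, apply Lemma 3 with $D=1$ and $\rho=\rho_0$, and concatenate the $J$ results.

At level $\ell\ge1$, concatenate the $J$ incoming reports. Suppose two parent words differ at index $j$. Their polynomials $f_j$ are distinct, so the number of differing symbols at level $\ell-1$ is at least

$$JD_{\ell-1}-J(j+1)=J(D_\ell-j+1).$$

By (5), the concatenated reports are at distance at least $2\rho_\ell(D_\ell-j+1)$. Lemma 3 supplies the required rule.

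At the top, the reports for $u^0$ and $u^1$ are at distance at least

$$\frac J4\cdot2\Bigl(1-\frac1J\Bigr)\rho_T\ge\frac{9}{2048}\,aK_0\ge\frac{aK_0}{256},$$

where we used $(1-1/J)^T\ge3/4$. Compose the top rule with the 1-Lipschitz map

$$x\mapsto\min\{\|x-\rho_T\phi(u^0)\|_1,\;aK_0/256\}.$$

This gives the required scalar report.

Concatenation is nonexpansive in $\ell_1$. Since $M$ and $J$ are powers of two, all concatenations can be carried out along a perfect binary tree. No report has more than $J^2q^2=4J^6$ coordinates. The rules for general $a$ can be obtained by scaling those for $a=1$.

### B.3 Proof of Theorem 2

Stack $r$ layers of blocks. Each input bit of a block selects $P_0$ or $P_1$ for the block below it, with independent encodings. The amplitude is multiplied by $K_0/256$ at each layer.

We obtain two laws on $\{0,1\}^K$, where $K=K_0^r$. When $\mu$ is $a$ times the bit string, $Y=0$ under the first law and $Y=g:=a\,256^{-r}$ under the second.

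Indistinguishability multiplies under stacking, because a set of at most $hh'$ positions has more than $h'$ members in at most $h$ sub-blocks. The two laws are thus $\theta K$-indistinguishable, with $\theta=128^{-r}$. A procedure that adaptively looks up at most $\theta K$ bits has the same output law under both. Indeed, once its internal randomness is fixed, each transcript is an event specifying at most $\theta K$ bits.

Set $n_0=\lceil2N/\theta\rceil\le3N/\theta$ and $a=\theta/(4\sqrt{n_0})$. The two possible laws of the first $n_0$ trials of a position have total variation distance $p_0\le a\sqrt{n_0}/2=\theta/8$. They can be written as mixtures with a common component of weight $1-p_0$.

We can therefore simulate any scheme by looking up bits as follows.

1. Mark each position independently with probability $p_0$.
2. For a marked position, look up its bit and draw its first $n_0$ trials from the corresponding residual component. For an unmarked position, draw them from the common component.
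3. If the scheme requests more than $n_0$ trials of a position, look up its bit and generate the further trials directly.

Step 3 involves at most $NK/n_0\le\theta K/2$ positions. By Markov's inequality, at most $\theta K/2$ positions are marked with probability at least $3/4$. This event is independent of the bits, and on it at most $\theta K$ bits are looked up.

The two laws of $\hat Y$ are consequently within $1/4$ in total variation. The two mean absolute errors sum to at least $3g/4$, so one of them is at least

$$\frac{3g}8\ge\frac38\cdot\frac{\theta^{3/2}}{7\sqrt N}\,256^{-r}\ge\frac{2^{-19r}}{20\sqrt N}.$$

The last inequality of the theorem follows from $K\ge J^{Jr/4}$. ∎

## References

A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority encoding transmission. *IEEE Transactions on Information Theory*, 42(6):1737–1744, 1996.

N. Alon and P. Pudlák. Equilateral sets in $\ell_p^n$. *Geometric and Functional Analysis*, 13(3):467–482, 2003.

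G. R. Blakley and C. Meadows. Security of ramp schemes. In *Advances in Cryptology: CRYPTO 84*. Springer, 1985.

M. Broadie, Y. Du, and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6):1172–1194, 2011.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *Advances in Cryptology: EUROCRYPT 2007*. Springer, 2007.

Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78(3):385–390, 1980.

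E. Fischer, Y. Goldhirsh, and O. Lachish. Testing read-once formula satisfaction. *ACM Transactions on Computation Theory*, 8(2), 2016.

M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019a.

M. B. Giles and A.-L. Haji-Ali. Sub-sampling and other considerations for efficient risk estimation in large portfolios. arXiv:1912.05484, 2019b.

M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. Finance and Economics Discussion Series 2008-21, Federal Reserve Board, 2008.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

I. Newman. Testing membership in languages that have small width branching programs. *SIAM Journal on Computing*, 31(5):1557–1570, 2002.

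S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2012.

B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
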